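# A power method for the structured singular value with a logarithmic guarantee

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

This paper gives a randomized power method for the structured singular value $\mu$ whose lower bound has guaranteed quality. The uncertainty may have any number of full complex blocks, of any sizes, but no repeated scalar blocks. For an $n\times n$ matrix $M$ whose scaled upper bound is at least $\delta\|M\|$, the method uses $\operatorname{polylog}(n/\delta)$ products with $M$ and $M^*$. With high probability it returns a scaling and a structured perturbation whose bounds differ by a factor $O(\log(n/\delta))$. The lower bound is valid for a matrix within relative distance $\delta$ of $M$.

If $M$ is an arbitrary contraction plus complex Gaussian noise of size $\sigma$, both bounds can be made valid for $M$ itself. With any fixed confidence, $\mu(M)$ is then located within a factor $O(\log(2n/\sigma))$, in a number of operations nearly linear in the size of the input. For inverse polynomial $\delta$ or $\sigma$, the logarithmic ratio between the two bounds is best possible.

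## 2 Introduction

Packard, Fan and Doyle [PacFD] combined the power methods for eigenvalues and singular values into an iteration for lower bounds on $\mu$. It is cheap and usually effective. They also reported that it can cycle, and that it can settle at a value below the spectral radius. They asked for iterations whose output is large relative to $\mu$.

The two classical methods do have guarantees. From a random start, logarithmically many products give the largest singular value within a constant factor [KucW]. The same holds for the spectral radius in a sense that allows a small backward error; see [Ams, §3.5] and [ShaSZ].

For $\mu$, exact computation is NP-hard [TokO]. The scaled upper bound is exact for three full blocks [Doy], for five if the matrix is real [Tro], and for nonnegative matrices [ColS]. In general its ratio to $\mu$ is unbounded [Tre]. Lower bound methods such as [PacFD], [PacD] and [GugRK] are local searches. I know of no published polynomial-time method with a logarithmic guarantee, even with a backward error or in the smoothed model of [SpiT] and [BanGKS].

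This paper obtains both guarantees, for full complex blocks, using polylogarithmically many matrix–vector products. Theorem 7.1 is the backward error result, and Theorem 8.1 is the smoothed result. Section 9 shows that the logarithm is needed, and that neither theorem extends to general structures with repeated scalar blocks.

The iteration is new, but it keeps the basic step of [PacFD]: a power iterate is rescaled, block by block, to the block norms of the current signal. The resulting perturbation is added to the previous ones, with a random complex step. A heavy-tailed step length makes the average logarithm of the signal grow, and subharmonicity keeps later steps from undoing that growth in expectation.

Several tools are borrowed. Section 5 applies the Frank–Wolfe method [FraW] to a Schatten norm version of Osborne's balancing [Osb]. Its weights play the role of those in the Friedland–Karlin inequality [FriK]. Convexity in logarithmic scalings is familiar from [SezO]. Lemma 4.2 is a case of Kiselman's minimum principle [Kis]. Section 6 uses Gaussian rounding, as in [Nes], and an extrapolation of the kind used for Grothendieck's inequality [Pis].

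## 3 Definitions

Norms are Euclidean and spectral, and $\|\cdot\|_F$ is the Frobenius norm. Fix block sizes with $m_1+\dots+m_f=n$, and let
$$\mathbf{B\Delta}=\{\operatorname{diag}[\Delta_1,\dots,\Delta_f]:\ \Delta_i\in\mathbb C^{m_i\times m_i},\ \|\Delta_i\|\le1\}.$$
Blocks of size $1\times1$ are allowed. For $a\in\mathbb C^n$, $a_i$ denotes its $i$'th block, and $\operatorname{tr}_i$ denotes the trace of the $i$'th diagonal block of a matrix. A vector $u\in\mathbb C^f$ used as a matrix means $\operatorname{diag}[u_iI_{m_i}]$. Then, as in [PacFD],
$$\mu(M)=\max_{\Delta\in\mathbf{B\Delta}}\rho(M\Delta)\ \le\ \nu(M):=\inf_{w\in\mathbb R^f}\|e^wMe^{-w}\|.$$
A *scaling* is a matrix $D=e^w$.

A *product* is the multiplication of a vector by a given matrix or its adjoint. Real arithmetic, comparisons, elementary functions, and Gaussian or uniform draws count as one operation each. Gaussian vectors are complex and circularly symmetric about their means.

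Given $0<\delta\le1/2$, put
$$L=2\lceil C_0\log(2n/\delta)\rceil,\qquad \tau=1/L.$$
Finitely many fixed polynomials in $n$, $1/\delta$ and $L$ occur in Sections 4–7. The absolute constant $C_0$ is chosen so large that all of them are at most $e^{L/100}$, and that $L\ge10^4$. The letter $C$ denotes absolute constants, and $\log^+x=\max(0,\log x)$.

## 4 Matrix Facts

### 4.1 Traces of powers

For $A\in\mathbb C^{n\times n}$ define
$$F(A)=\operatorname{tr}(A^*A)^L,\qquad l_i=\operatorname{tr}_i(AA^*)^L,\qquad r_i=\operatorname{tr}_i(A^*A)^L.$$
Thus $\sum l_i=\sum r_i=F(A)$, and $\|A\|\le F(A)^{1/2L}\le e\|A\|$.

If $Y$ is a centered Gaussian vector, then $\|Y\|^2$ is a nonnegative combination of independent exponential variables. This and the concavity of the logarithm give
$$\mathbb E\|Y\|^4\le2(\mathbb E\|Y\|^2)^2,\qquad \mathbb E\log\|Y\|^2\ge\log\mathbb E\|Y\|^2-1.\tag{4.1}$$

**Lemma 4.1**

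(a) The function $(u,v)\mapsto\log F(e^uAe^{-v})$ is convex, as is $\log\|e^uAe^{-v}\|$.

(b) If $\|u\|_\infty,\|v\|_\infty\le1$ and $F(t)=F(e^{tu}Ae^{-tv})$, then
$$F'(0)=2L(\langle l,u\rangle-\langle r,v\rangle),\qquad |F'|\le4LF,\qquad |F''|\le16L^2F.$$

(c) If $g$ is standard Gaussian and $X=(A^*A)^{L/2}g$, then
$$\mathbb E\|X_i\|^2=r_i,\qquad \mathbb E\|(AX)_i\|^2\ge l_i(l_i/n)^{1/L}.$$

(d) With $O(L^6)$ products one obtains estimates $\hat l_i,\hat r_i$ that all have relative error at most $L^{-2}$, except with probability $e^{-3L}$.

**Proof:** Part (a) is the three lines theorem, since both the Schatten norm and the spectral norm are unitarily invariant.

For (b), each differentiation inserts $u$ or $-v$ at one of $4L$ places in the trace. Hölder's inequality for Schatten norms bounds each resulting term by $F$.

In (c), the covariances of $X$ and $AX$ are $(A^*A)^L$ and $(AA^*)^{L+1}$. Apply Jensen's inequality to the spectral measure of $AA^*$ under $\operatorname{tr}_i$, which has mass $m_i\le n$.

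For (d), average $\|X_i\|^2$ over $O(L^5)$ samples and use Bernstein's inequality. Do the same with $A^*$. ∎

Estimates that meet the bound in (d) will be called *accurate*.

### 4.2 Subharmonicity lemmas

The standard potential theory used here is in [Ran]. For a probability vector $p\in\mathbb R^f$ and a matrix $T\ne0$, define
$$\kappa(T)=\min_{u,v\in[-10L,10L]^f}\Big\{\log\|e^uTe^{-v}\|-\langle p,u-v\rangle\Big\}.\tag{4.2}$$
This function is continuous, and $\kappa(T)\le\log\|T\|$. It appears only in the analysis.

**Lemma 4.2** If $T(t)$ is analytic and nonzero near a closed disc centered at $0$, then $\kappa(T(0))$ is at most the mean of $\kappa(T(t))$ on the boundary circle.

**Proof:** Given $\epsilon>0$, choose smooth functions $u,v$ on the circle, with values in the box, that attain (4.2) within $\epsilon$. Locally constant choices can be glued by a partition of unity, because the expression in braces is convex.

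Let $\tilde u,\tilde v$ be analytic in the disc, with real parts $u,v$ on the circle. The function
$$\log\|e^{\tilde u(t)}T(t)e^{-\tilde v(t)}\|-\operatorname{Re}\langle p,\tilde u(t)-\tilde v(t)\rangle$$
is subharmonic. The imaginary parts contribute only unitary factors, and the real parts at $0$ lie in the box. So this function is at least $\kappa(T(0))$ at the center and at most $\kappa(T(t))+\epsilon$ on the circle. ∎

The next lemma determines the step length. A *random step* is a complex number $t$ that is $0$ with probability $\tau$. Its remaining mass has uniform argument, and modulus with density $\tau/r^2$ on $[\tau,1]$. Note that $\mathbb E|t|^2\le\tau$.

**Lemma 4.3** Let $g$ be vector valued and analytic near the closed unit disc, with $1\le\|g\|\le S$ on the disc. For a random step $t$,
$$\mathbb E\log\|g(t)\|\ \ge\ \log\|g(0)\|+\log^+\frac{\tau\|g'(0)\|}{2\|g(0)\|}-\tau\log S.$$

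**Proof:** Let $\phi\not\equiv0$ be scalar, analytic near the closed disc, and bounded by $1$ on it. Let $J(r)$ be the mean of $\log|\phi|$ on $|t|=r$. Put
$$I(\phi)=\tau\int_\tau^1J(r)\frac{dr}{r^2},\qquad \mathcal N(\phi)=|\phi(0)|+\frac\tau2|\phi'(0)|.$$
We claim that $\log\mathcal N(\phi)\le I(\phi)$. The functional $I$ is additive over products, and $\mathcal N$ is submultiplicative. It is therefore enough to treat Blaschke factors and functions $e^{-q}$ with $\operatorname{Re}q\ge0$.

In the second case $|q'(0)|\le2\operatorname{Re}q(0)$, so
$$\log\mathcal N\le-(1-\tau)\operatorname{Re}q(0)=I.$$

For a Blaschke factor whose zero has modulus $x$, we have $J(r)=\log\max(r,x)$ and
$$\mathcal N=x+\tfrac\tau2(1-x^2)\le x+\tau(1-x).$$
If $x\ge\tau$, integration gives
$$I=\log x+\tau(1/x-1)\ge\log\big(x+\tau(1-x)\big).$$
If $x<\tau$, then $I$ has the same value as at $x=\tau$, while $x+\tau(1-x)$ is smaller. This proves the claim.

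Apply the claim to the components of $g/S$ along $g(0)$ and along $g'(0)$, the latter if it is nonzero. The nonzero steps, which have mass $1-\tau$, then contribute at least
$$\log\max\{\|g(0)\|,\ \tau\|g'(0)\|/2\}-\tau\log S$$
to the expectation. The step $t=0$ contributes a nonnegative amount. ∎

The last lemma is needed only in Section 8.

**Lemma 4.4** Let $u$ be subharmonic in the unit disc, with $u(0)\ge0$ and $u\le B$, where $B\ge1$. For $0<s\le1/4$, the fraction of the circle $|t|=s$ on which $u<-1$ is at most $3s^{1/(4B)}$.

**Proof:** Put $v=B-u$ and $\ell=\log(1/s)$. If $v(0)=0$, then $v\equiv0$. Otherwise the Riesz decomposition expresses $v/v(0)$ as an average of functions $K$ with $K(0)=1$. Each is either positive harmonic or of the form $\mathcal G(\cdot,w)/\mathcal G(0,w)$, where
$$\mathcal G(t,w)=\log\left|\frac{1-\bar wt}{t-w}\right|.$$

If $K$ is harmonic in $|t|<\sqrt s$, Harnack's inequality gives $K-1\le4\sqrt s$ on $|t|=s$. Hence $e^{\ell(K-1)/4}\le e$ there.

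Otherwise $0<|w|<\sqrt s$ and $\mathcal G(0,w)\ge\ell/2$. If $\theta$ is the angle between $t$ and $w$, then $\mathcal G(t,w)-\mathcal G(0,w)\le\log(2/|\sin\theta|)$. Hence $e^{\ell(K-1)/4}\le(2/|\sin\theta|)^{1/2}$, which has mean less than $3$.

By Jensen's inequality, $\exp[\frac\ell4(v/v(0)-1)]$ has mean at most $3$ on the circle. Where $u<-1$, it exceeds $e^{\ell/(4B)}$. Markov's inequality finishes the proof. ∎

## 5 A scaling and its weights

The first stage produces an upper bound, together with weights that record which blocks are responsible for it.

**Theorem 5.1** Suppose $\nu(M)\ge\delta\|M\|>0$. With $O(L^{10})$ products, and except with probability $e^{-2L}$, one finds a scaling $D$, a number $\alpha$, and a probability vector $p$ such that
$$\|DMD^{-1}\|\le\alpha,\qquad p_i\ge\frac1{nL^2},\qquad \kappa(M)\ge\log\alpha-4.$$

**Proof:** Let $\varphi(u,v)=\frac1{2L}\log F(e^uMe^{-v})$. At a point $w$, let $\bar l,\bar r$ be the vectors $l,r$ of $e^wMe^{-w}$, normalized to sum to $1$. The gradient of $w\mapsto\varphi(w,w)$ is $\gamma=\bar l-\bar r$. By Lemma 4.1(b), its second derivative in a direction $u$ is at most $8L\|u\|_\infty^2$.

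Assume that the estimates are accurate. They give probability vectors within $3L^{-2}$ of $\bar l$ and $\bar r$ in the $1$-norm. Call their difference $\hat\gamma$.

Start at $w=0$. At each step put $w^\circ=-10L\operatorname{sign}\hat\gamma$, and stop if $\langle\hat\gamma,w-w^\circ\rangle\le1$. Otherwise replace $w$ by $w+\eta(w^\circ-w)$, with $\eta=1/(6400L^3)$. The iterates stay in $[-10L,10L]^f$.

When a step is taken, $\langle\gamma,w-w^\circ\rangle\ge1/2$. So $\varphi(w,w)$ falls by at least $\eta/2-1600L^3\eta^2=\eta/4$. It starts below $\log\|M\|+1$ and stays above $\log(\delta\|M\|)$. The loop therefore stops within $O(L^4)$ steps, and we cut it off at that bound in any case.

At the final point, $\langle\gamma,v-w\rangle\ge-3/2$ for every $v$ in the box. Let $p$ be the estimate of $\bar l$, mixed with the uniform distribution with weight $L^{-2}$. Then $\|p-\bar l\|_1\le5L^{-2}$. For $u,v$ in the box, convexity gives
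$$\varphi(u,v)\ge\varphi(w,w)+\langle\bar l,u-v\rangle+\langle\gamma,v-w\rangle\ge\varphi(w,w)+\langle p,u-v\rangle-2.$$
Hence $\kappa(M)\ge\varphi(w,w)-3$.

Take $D=e^w$ and $\alpha=2(\sum\hat l_i)^{1/2L}$. Since $\varphi(w,w)\le\log\alpha\le\varphi(w,w)+1$, the conclusions follow. ∎

From now on $p$ is this vector.

## 6 Ascent directions

The next routine finds an input, bounded in every block, whose output is large in the weighted logarithmic sense. For a matrix $W$ and $x,z\in\mathbb R^f$, write
$$A(x,z)=p^{1/2}e^{-x}We^{-z}p^{-1/2},\qquad \Gamma(y)=\sum_ip_i\log^+\|(Wy)_i\|.$$

**Theorem 6.1** Suppose $\|W\|\le e^{5L}$. With $O(L^{15})$ products with $W$, one can draw a vector $y$ with $\|y_j\|\le1$ for all $j$. Except with probability $e^{-2L}$, the routine first finds $x\in[0,7L]^f$ and $z\in[0,L]^f$ such that
$$\|A(x,z)\|\le2,\qquad\langle p,z\rangle\le2,\qquad\mathbb E\,\Gamma(y)\ge\langle p,x\rangle-10,\tag{6.1}$$
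where the expectation is over the final draw of $y$.

**Proof:** *Finding $x$ and $z$.* Put $\lambda_j=p_je^{2z_j}$, and let $l,r,F$ refer to $A=A(x,z)$. Consider
$$\Phi=\frac F{2L}+\langle p,x\rangle+\frac12\sum_j\lambda_j.$$
Its partial derivatives in $x_i$ and $z_j$ are $p_i-l_i$ and $\lambda_j-r_j$.

Start from $x_i=7L$ and $z=0$, where $\Phi\le8L$. At each step form the sets
$$\begin{aligned}
I^+&=\{i:\hat l_i>2p_i\},& I^-&=\{i:\hat l_i<p_i/2,\ x_i>0\},\\
J^+&=\{j:\hat r_j>2\lambda_j\},& J^-&=\{j:\hat r_j<\lambda_j/2,\ z_j>0\},
\end{aligned}$$
and the number
$$V=\sum_{I^+}\hat l_i+\sum_{I^-}p_i+\sum_{J^+}\hat r_j+\sum_{J^-}\lambda_j.$$
Stop if $V\le L^{-2}$. Otherwise add $\pm\eta$ to $x_i$ on $I^\pm$ and to $z_j$ on $J^\pm$, with $\eta=L^{-6}$. All coordinates remain nonnegative multiples of $\eta$.

Assume that the estimates are accurate. The derivative of $\Phi$ along the chosen vector of signs is then at most $-V/3$. During one step, $F$ and the $\lambda_j$ at most double. By Lemma 4.1(b), the second derivative is at most $32L^2\cdot8L$. So $\Phi$ decreases by at least
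$$\frac{\eta}{3L^2}-128L^3\eta^2\ge\frac1{4L^8}.$$
Since $\Phi\ge0$, the loop stops within $32L^9$ steps. If inaccurate estimates prevent this, return $y=0$.

The bound $\Phi\le8L$ gives $F\le16L^2$, $\|A\|\le2$ and $z_j\le L$. If $x_i=7L$, the $i$'th block row of $A$ has squared norm at most $e^{-3L}$. Then $l_i\le e^{-3L}(n+F)<p_i$, so $x_i$ is not increased. Hence $x\in[0,7L]^f$ throughout.

At termination, $F=\sum l_i\le3$. Each index $j$ has $z_j=0$, or lies in $J^-$, or has $\lambda_j\le2\hat r_j$. Therefore $\sum\lambda_j\le8$, and $\langle p,z\rangle\le\frac12\log8\le2$ by Jensen's inequality.

*Drawing $y$.* Let $X=(A^*A)^{L/2}g$ for a fresh standard Gaussian $g$. Obtain $X'$ by setting the blocks in $J^+$ to zero, and put $\zeta=\lambda^{-1/2}X'$. Draw a real $\theta$ with density $1/\cosh(\pi\theta)$, and return
$$y_j=\frac{\zeta_j}{\|\zeta_j\|}\,\|\zeta_j\|^{2\mathrm i\theta}.\tag{6.2}$$
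Here and below, zero blocks stay zero.

Set $H(\xi)=\Gamma(\xi)-\langle p,x\rangle$. By the definition of $A$ and Jensen's inequality,
$$H(\xi)=\frac12\sum_ip_i\log\max\Big\{e^{-2x_i},\frac{\|(A\lambda^{1/2}\xi)_i\|^2}{p_i}\Big\}\le\frac12\log\Big(1+4\sum_j\lambda_j\|\xi_j\|^2\Big).\tag{6.3}$$

We first show that $\mathbb EH(\zeta)\ge-3$. The numbers $\epsilon_i=\mathbb E\|(A(X-X'))_i\|^2$ sum to at most $8L^{-2}$. There are three kinds of terms in the sum in (6.3).

- An index with $x_i=0$ contributes a nonnegative term.
- Suppose $x_i>0$, $i\notin I^-$ and $\epsilon_i\le p_i/16$. Then $l_i\ge p_i/3$, and Lemma 4.1(c) gives $\mathbb E\|(AX)_i\|^2\ge p_i/4$. Hence $\mathbb E\|(AX')_i\|^2\ge p_i/16$. By (4.1), the expected term is at least $-2p_i$.
- The remaining indices have total weight at most $129L^{-2}$. Each contributes at least $-7Lp_i$, so together they contribute at least $-1$.

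Now define $\xi(\omega)_j=\zeta_j\|\zeta_j\|^{2\omega-1}$ on the strip $0\le\operatorname{Re}\omega\le1$. The function $H(\xi(\omega))$ is bounded, continuous and subharmonic. Harmonic measure from $\omega=1/2$ has density $1/(2\cosh\pi\theta)$ on each edge. Since $\xi(1/2)=\zeta$ and $\xi(\mathrm i\theta)=y$,
$$2\,\mathbb EH(\zeta)\le\mathbb EH(y)+\mathbb EH(\xi(1+\mathrm i\theta)).$$
We have $\mathbb E\|\zeta_j\|^2\le3$, so $\mathbb E\|\zeta_j\|^4\le18$. By (6.3), the last term is at most $\frac12\log(1+4\cdot8\cdot18)<4$. Thus $\mathbb EH(y)\ge-10$. ∎

## 7 Lower bound power algorithm

Compute $D,\alpha,p$ by Theorem 5.1, and set
$$\beta=\frac{\alpha}{2e^{28}L},\qquad N=\frac M{2\beta}.$$
When that stage succeeds, $\alpha\ge\delta\|M\|$, and so
$$\kappa(N)\ge\log L+24,\qquad\|N\|\le e^{L/100}.\tag{7.1}$$

The state of the iteration is a block diagonal matrix $\Delta$ and a vector $c\in\mathbb C^n$, with
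$$d_i:=1-\|\Delta_i\|_F^2-\|c_i\|^2>0\quad\text{for all }i.$$
A *walk* starts from $\Delta=0$, $c=0$ and repeats the following steps $L$ times.

1. Put
$$\tilde T=\sum_{k<40L}(N\Delta)^kN,\qquad\tilde a=\tilde Tc,\qquad\tilde h_i=(1+\|\tilde a_i\|^2)^{1/2}.$$
The matrix $\tilde T$ is used only through products.

2. Draw $y$ by the routine of Theorem 6.1, applied to $W=\frac\tau{32}\,\tilde h^{-1}\tilde T\,d\,\tilde h$.

3. Define the direction
$$\Delta_i'=\frac{d_i}{4\tilde h_i}\,y_i\tilde a_i^*,\qquad c_i'=\frac{d_i}{4\tilde h_i}\,y_i,\tag{7.2}$$
and write $\Delta(t)=\Delta+t\Delta'$ and $c(t)=c+tc'$.

4. For each $(40L+1)$'st root of unity $t$, draw a fresh standard Gaussian $g$. Stop and return $\Delta(t)$ if, for some $k\le40L$,
$$\|(M\Delta(t))^kg\|\ge e^{L/2}\beta^k\|g\|.\tag{7.3}$$

5. Draw a random step $t$ and move to $(\Delta(t),c(t))$.

The algorithm performs up to $6L^2$ independent walks, and reports failure if none of them stops.

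**Theorem 7.1** Let all blocks be full, let $0<\delta\le1/2$, and suppose $\nu(M)\ge\delta\|M\|>0$. The algorithm uses $O(L^{19})$ products with $M$ and $O(nL^{20})$ other operations, where $L=O(\log(2n/\delta))$. With probability at least $1-\delta$, it returns $\beta>0$, a scaling $D$, and $\Delta\in\mathbf{B\Delta}$ such that
$$\|DMD^{-1}\|\le C\beta\log(2n/\delta),\qquad\rho\big((M+E)\Delta\big)\ge\beta$$
for some $E$ of rank at most one with $\|E\|\le\delta\|M\|$.

**Proof:** Each block of $\Delta$ is stored as a sum of at most $L$ matrices of rank one. A product with $W$ thus costs $O(L)$ products with $M$ and $O(nL^2)$ operations. There are $O(L^3)$ calls to Theorem 6.1, which gives the stated costs.

Assume that the first stage succeeds. We begin by studying one walk with the tests in step 4 omitted.

*The walk stays feasible.* The pair $(\Delta_i',c_i')$ has Frobenius norm at most $d_i/4$. For $|t|\le1$ it follows that $d_i(t)=d_i(1-q)$, where $|q|\le9|t|/16$. The mean of $q$ over the argument of $t$ is at most $|t|^2/16$.

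In particular $d_i(t)\ge d_i/3$. So $\Delta(t)\in\mathbf{B\Delta}$, and $d_i\ge3^{-L}$ throughout the walk. Put $b=\sum p_i\log d_i\le0$. Since $\log(1-q)\ge-q-q^2$ for $|q|\le9/16$, a random step satisfies
$$\mathbb E\,b(t)\ge b-\mathbb E|t|^2\ge b-\tau.\tag{7.4}$$

*Tame points.* Call $\Delta$ *tame* if $\|(2N\Delta)^k\|\le e^L$ for all $k\le40L$. The starting point is tame. At a tame point, $\|(N\Delta)^{40L}\|\le e^{-26L}$, so we may define
$$T=(I-N\Delta)^{-1}N,\qquad a=Tc,\qquad h_i=(1+\|a_i\|^2)^{1/2}.$$
The identity $T-\tilde T=(N\Delta)^{40L}T$ and (7.1) give
$$\|T\|,\|\tilde T\|\le e^{3L/2},\qquad\|T-\tilde T\|\le e^{-20L},\qquad h_i,\tilde h_i\le e^{2L},\qquad h_i\le2\tilde h_i.\tag{7.5}$$
Hence $\|W\|\le e^{5L}$ and $0\le\Gamma(y)\le6L$. Define
$$\Psi=\sum_ip_i\log h_i,\qquad Q=\kappa(T)+b-\log L-21.$$
Both are at most $2L$.

*The direction has large gain.* Suppose the current point is tame and (6.1) holds. We have $A(x,z)=\frac\tau{32}e^u\tilde Te^{-v}$, where
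$$u_i=\tfrac12\log p_i-x_i-\log\tilde h_i,\qquad v_i=\tfrac12\log p_i+z_i-\log(d_i\tilde h_i).$$
These vectors lie in $[-10L,10L]^f$. Also $\|e^u\|\le1$ and $\|e^{-v}\|\le e^{3L}$. By (7.5), $\frac\tau{32}\|e^uTe^{-v}\|\le3$. Inserting $u,v$ in (4.2) gives
$$\kappa(T)\le\log(96L)+\langle p,x\rangle+\langle p,z\rangle-b.$$
Therefore $\langle p,x\rangle\ge Q+14$, and $\Gamma(y)$ has conditional expectation at least $Q+4$.

The exceptional event in Theorem 6.1 has probability at most $e^{-2L}$. Since $\Gamma\ge0$ and $Q\le2L$, at every tame state we obtain
$$\mathbb E\,\Gamma(y)\ge Q+3.\tag{7.6}$$

*A random step realizes the gain.* Fix $y$, and suppose that the whole disc $\{\Delta(t):|t|\le1\}$ is tame. Then $a(t)$ is analytic near the closed disc, and
$$a'(0)=T(\Delta'a+c').$$
By (7.2), $\Delta'\tilde a+c'=\frac14d\,\tilde h\,y$. So (7.5) gives
$$\Big\|a_i'(0)-\frac8\tau\tilde h_i(Wy)_i\Big\|\le1.$$
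Whenever $\|(Wy)_i\|\ge1$, it follows that $\tau\|a_i'(0)\|/(2h_i)\ge\|(Wy)_i\|$.

Apply Lemma 4.3 to each function $(1,a_i(t))$, with $S=e^{2L}$, and average with the weights $p_i$. Apply Lemma 4.2 on each circle $|t|=r$, and use (7.4). The results are
$$\mathbb E\,\Psi(t)\ge\Psi+\Gamma(y)-2,\qquad\mathbb E\,Q(t)\ge Q-\tau.\tag{7.7}$$

*The discs cannot always be tame.* For $0\le j\le L$, define
$$Z_j=\begin{cases}\Psi_j+(L-j)Q_j&\text{if the first $j$ discs are tame,}\\3L^2&\text{otherwise.}\end{cases}$$
Here $\Psi_j,Q_j$ are the values after $j$ steps. Suppose $j<L$ and the first $j$ discs are tame, and condition on the past. Then
$$\mathbb E[Z_{j+1}\mid y]\ge\Psi_j+\Gamma(y)-3+(L-j-1)Q_j.$$
If the next disc is tame, this follows from (7.7). If it is not, the inequality holds because the right side is at most $3L^2$. Averaging over $y$ and using (7.6) shows that $Z_j$ is a submartingale.

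By (7.1), $Z_0\ge3L$. If all $L$ discs are tame, then $Z_L=\Psi_L\le2L$. Consequently some disc fails to be tame with probability at least $1/(3L)$.

*Detection.* On such a disc, some matrix polynomial $(M\Delta(t)/\beta)^k$ of degree at most $40L$ has norm greater than $e^L$ at some point. Its coefficients are the discrete Fourier coefficients of its values at the roots of unity in step 4. At one of these roots its norm is therefore at least $e^L/(40L+1)$.

For a unit vector $v$, the probability that $|v^*g|\le\epsilon\|g\|$ is at most $n\epsilon^2$. So (7.3) holds at that root with probability at least $1/2$. Each walk thus stops with probability at least $1/(6L)$, and all $6L^2$ walks fail with probability at most $e^{-L}$. Including the first stage, the failure probability is below $\delta$.

*The backward error.* Let $\Delta$ be the output and $R=M\Delta/\beta$. If $\rho(R)\ge1$, take $E=0$. Otherwise apply Cauchy's formula for $R^k$ on the unit circle. By (7.3), there are a number $\omega$ with $|\omega|=1$ and a unit vector $v$ such that
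$$\|\omega v-Rv\|\le e^{-L/2}\le\delta/2.$$
Then $\|M\|\,\|\Delta v\|\ge\beta/2$. The matrix
$$E=\beta\,\frac{(\omega v-Rv)(\Delta v)^*}{\|\Delta v\|^2}$$
has norm at most $\delta\|M\|$, and $(M+E)\Delta v=\beta\omega v$.

Finally, $\|DMD^{-1}\|\le\alpha=2e^{28}L\beta$. ∎

**Remarks:**

7.a The proof needs no simple eigenvalue, spectral gap, or nondegeneracy of block components. The vector $c$ keeps (7.2) well defined when a block of $\tilde a$ vanishes.

7.b The hypothesis on $\nu(M)$ excludes only matrices for which $\mu(M)$ is already smaller than the permitted error $\delta\|M\|$.

## 8 Randomly perturbed matrices

If the data contain a small amount of noise, the backward error can be removed. Call $G$ a *Ginibre matrix* if its entries are independent centered complex Gaussians of variance $1/n$.

The difficulty is that the output $\Delta$ depends on the noise. The remedy is to run the algorithm on a copy of the data with much smaller extra noise. Given that copy, the true matrix is still random at a scale far above the backward error.

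**Theorem 8.1** Let all blocks be full. Let $M=M_0+\sigma G$, where $M_0$ is any matrix with $\|M_0\|\le1$, $G$ is Ginibre, and $0<\sigma\le1$. Let $0<\epsilon\le1/2$ and $K=\log(2n/(\sigma\epsilon))$.

Given $M,\sigma,\epsilon$, a randomized algorithm uses $K^{O(1)}$ products with $M$ and $O(n^2K^{O(1)})$ operations in all. With probability at least $1-\epsilon$ over $G$ and its own draws, it returns $\beta_0>0$, a scaling $D$, and $\Delta\in\mathbf{B\Delta}$ such that
$$\beta_0\le\rho(M\Delta)\le\mu(M)\le\|DMD^{-1}\|\le CK\log(1/\epsilon)\,\beta_0.\tag{8.1}$$

**Proof:** Put
$$\ell=C_2K\log(1/\epsilon),\qquad s=e^{-\ell},\qquad\Lambda=e^{10K},$$
where $C_2$ is a large absolute constant. Draw an independent Ginibre matrix $G'$. Run the algorithm of Section 7 on $M'=M+sG'$ with $\delta=s^2$, and return $D$, $\Delta$ and $\beta_0=\beta/e$. Here $L=O(\ell)=O(K^2)$, which gives the costs. The argument incurs six errors in probability, each at most $\epsilon/6$.

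By Markov's inequality and the bound on the Gaussian density, except with probability $\epsilon/6$,
$$\|M'\|\le\Lambda,\qquad\|M'-M_0\|_F\le\Lambda,\qquad|M'_{jk}|\ge1/\Lambda\ \text{ for every entry}.\tag{8.2}$$
Likewise $\|G'\|\le\Lambda$, except with probability $\epsilon/6$. Diagonal entries are unchanged by scaling, so (8.2) gives $\nu(M')\ge1/\Lambda\ge\delta\|M'\|$. Theorem 7.1 therefore applies, and fails with probability at most $\delta\le\epsilon/6$.

*The upper bound.* The entrywise bound in (8.2) implies
$$\|D\|\,\|D^{-1}\|\le\Lambda\|DM'D^{-1}\|\le\Lambda\alpha.$$
Hence $\|DMD^{-1}\|\le\alpha(1+s\Lambda^2)\le2\alpha$. This is the last inequality in (8.1).

*The lower bound.* Gaussian conditioning gives
$$M=M'-\theta(M'-M_0)+s_1G'',\qquad\theta=\frac{s^2}{\sigma^2+s^2},\qquad s_1=\frac{\sigma s}{\sqrt{\sigma^2+s^2}}\in[s/2,s].$$
Here $G''$ is Ginibre, and independent of $M'$ and of the draws made in Section 7. Condition on $M'$ and those draws, assuming (8.2) and success. This fixes $\Delta$, $\beta$, and a matrix $E$ with
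$$\|E\|_F\le s^2\Lambda,\qquad\rho((M'+E)\Delta)\ge\beta.$$

The matrices $M$ and $\hat M=M'+E+s_1G''$ are now Gaussian with the same covariance. Their means differ by at most $2s^2\Lambda/\sigma^2$ in Frobenius norm. By Pinsker's inequality, the total variation distance between their laws is at most
$$4\sqrt n\,s\Lambda/\sigma^2\le\epsilon/6.$$
So it suffices to bound $\rho(\hat M\Delta)$ from below.

Except with probability $\epsilon/6$, $\|G''\|\le\Lambda$. For such $G''$ consider
$$u(t)=\log\big[\rho((M'+E+tG'')\Delta)/\beta\big].$$
Vesentini's theorem states that the logarithm of the spectral radius of an analytic matrix function is subharmonic [Ran, §6.4]. Also $u(0)\ge0$. Since $\beta\ge1/(2e^{28}L\Lambda)$, on the unit disc we have
$$u\le B:=\log(6e^{28}L\Lambda^2)\le C(K+\log C_2),$$
where this $C$ does not depend on $C_2$.

Multiplying $G''$ by a scalar of modulus one preserves its law and its norm. By Lemma 4.4, the event that $\|G''\|\le\Lambda$ and $\rho(\hat M\Delta)<\beta/e$ has probability at most $3e^{-\ell/(4B)}$. This is at most $\epsilon/6$ when $C_2$ is large. Adding the six errors proves the theorem. ∎

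**Remark:** If $\omega$ is a dominant eigenvalue of $M\Delta$, then $\Delta_0=-\Delta/\omega$ makes $I+M\Delta_0$ singular. By (8.1), its norm is within a factor $CK\log(1/\epsilon)$ of the smallest possible. Computing $\omega$ is one ordinary eigenvalue problem, which is not included in the operation count.

## 9 Examples

### 9.1 The logarithm is needed

**Theorem 9.1** For each even square $n$ there is a matrix $M_n$ with $\|M_n\|\le2$ and the following property, for $n$ blocks of size $1\times1$. If $\epsilon:=\|E\|+Cn^{-1/3}\le1/20$, then
$$\nu(M_n+E)\ge\frac1{20},\qquad\mu(M_n+E)\le\frac7{\log(1/\epsilon)}.$$

**Proof:** Let $\Omega$ be the unit square centered at $0$ in $\mathbb C$, and let
$$\mathcal C\phi(z)=\frac1\pi\int_\Omega\frac{\phi(w)}{z-w}\,dA(w).$$
The kernel has absolute integral at most $2$ in either variable. So $\mathcal C$ has norm at most $2$ on $L^\infty(\Omega)$ and on $L^2(\Omega)$.

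Divide $\Omega$ into $n$ equal squares, and let $P$ average over them. Let $M_n$ be the matrix of $P\mathcal CP$ in the basis of normalized indicators. In Schur's test for $\mathcal C-P\mathcal CP$, distances up to $10/\sqrt n$ contribute $O(n^{-1/2})$. At larger distances the kernels differ by $O(n^{-1/2}|z-w|^{-2})$. Hence
$$\|\mathcal C-P\mathcal CP\|=O(n^{-1/2}\log n)\le Cn^{-1/3}.$$

*The bound on $\mu$.* We use the similarity principle of Bers and Vekua [Vek]. Suppose $\phi=V(M_n+E)\phi$ for step functions $\phi\ne0$ and $V$, with $|V|\le k$. Put $g=\phi-V\mathcal C\phi$, so that $\|g\|_2\le k\epsilon\|\phi\|_2$. Extend $\phi,V,g$ by zero outside $\Omega$.

The functions $u=\mathcal C\phi$ and $\psi=\mathcal CV$ are continuous, lie locally in $W^{1,2}$, and vanish at infinity. They satisfy $\bar\partial u=\phi$ and $\bar\partial\psi=V$. Thus $\bar\partial(e^{-\psi}u)=e^{-\psi}g$. By Weyl's lemma and Liouville's theorem, $u=e^\psi\mathcal C(e^{-\psi}g)$. Since $|\psi|\le2k$,
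$$\|\phi\|_2\le(1+2ke^{4k})\|g\|_2\le e^{7k}\epsilon\|\phi\|_2.$$
So $k\ge\frac17\log(1/\epsilon)$.

*The bound on $\nu$.* Given a scaling $D$, let $S$ consist of $n/2$ squares with the largest entries of $D$. Then
$$\|D(M_n+E)D^{-1}\|\ge\|1_S(M_n+E)1_{S^c}\|\ge\|1_S\mathcal C1_{S^c}\|-\epsilon.$$
The commutator of $1_S\mathcal C1_{S^c}$ with multiplication by $z$ has constant kernel $1/\pi$ on $S\times S^c$. Its norm is therefore $1/(2\pi)$. Since $|z|\le1/\sqrt2$ on $\Omega$, we get $\|1_S\mathcal C1_{S^c}\|\ge1/(2\sqrt2\pi)>1/9$. ∎

Take the matrix $M_n/2$, with $\delta$ or $\sigma$ equal to $n^{-a}$ for a fixed $a>0$. Ginibre matrices have bounded norm with probability tending to one. So in both Theorem 7.1 and Theorem 8.1, every scaling and every perturbation leave a ratio of order at least $\log n$, however they are computed. This concerns the ratio between these two kinds of bound. It does not exclude better estimates of $\mu$ by other means.

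### 9.2 Repeated scalar blocks

Consider the pencil
$$aA_1+bA_2=\begin{bmatrix}0&a&0\\b&0&a\\0&-b&0\end{bmatrix}.$$
It is nilpotent for all $a,b$, while $\rho(A_1A_2)=1$. Factor $A_i=F_iH_i$ through $\mathbb C^2$, and set
$$M=\begin{bmatrix}H_1\\H_2\end{bmatrix}\begin{bmatrix}F_1&F_2\end{bmatrix},\qquad\Delta=\operatorname{diag}[aI_2,bI_2].$$
Then $(M\Delta)^4=0$ for every such $\Delta$, so $\mu(M+E)=O(\|E\|^{1/4})$ as $E\to0$.

The scalings of [PacFD] for this structure commute with the two block projections $P_1,P_2$. Hence
$$\|D(M+E)D^{-1}\|^2\ge\rho\big((M+E)P_1(M+E)P_2\big),$$
and the right side tends to $\rho(A_1A_2)=1$. The ratio between the bounds is therefore at least a power of $1/\delta$ or $1/\sigma$, already for $n=4$.

### 9.3 Conclusions

For full complex blocks, polylogarithmically many matrix–vector products suffice to find a perturbation within a logarithmic factor of the scaled upper bound. This holds up to a small backward error whenever that bound is not negligible, and without a backward error for Gaussian-perturbed matrices.

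The constants and the exponent $19$ are large and have not been optimized. No claim is made that the method, as written, competes in practice with the iteration of [PacFD], and the guarantees do not apply to that iteration. Whether a simpler iteration has the same guarantees remains open.
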